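# The Price of Nonnegativity in Block Coordinate Methods: Tight Bounds for Making the Projected Gradient Small with Feasible Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate methods for smooth non-convex minimization over the nonnegative orthant are often stopped when the projected gradient is small. For $s$ blocks, Gao, Lu, Liu and Chu stated the rate $\mathcal O(\sqrt s/\sqrt k)$ for this criterion. We show that no algorithm making $k$ partial gradient queries at feasible points attains this rate uniformly in the dimension, and that the correct power of $s$ is $3/4$.

Let $L$ and $\ell\in[L,sL]$ be the block and global Lipschitz constants of the gradient, and let $\Delta$ bound the initial gap. Suppose that the full gradient is $\sqrt{L\ell}$-Lipschitz in each block. For small $\varepsilon$ and blocks of polynomially large dimension, the randomized complexity of reaching a projected gradient of norm at most $\varepsilon$ is $\Theta(s\sqrt{L\ell}\,\Delta/\varepsilon^2)$. If only the block Lipschitz condition and the gap bound are assumed, both on all of $\mathbb R^n$, it is $s^{3/2}L\Delta/\varepsilon^2$ up to one logarithm. Both upper bounds come from randomized block descent followed by one unbiased random rounding. In contrast, methods that move coordinates only downhill need $\Omega(s\ell\Delta/\varepsilon^2)$ block updates in the worst case, under every selection rule.

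## I. Introduction

The subject of this paper is the problem

$$\text{minimize } f(x_1,\dots,x_s)\quad\text{subject to } x\ge0, \tag{1}$$

where $x\in\mathbb R^n$ consists of $s$ blocks and $f$ is smooth but need not be convex. Progress on (1) has two standard measures. The *generalized gradient* $G(x)$ is a rescaled projected gradient step. The *projected gradient* $\nabla^Pf(x)$ is the residual of the optimality conditions at $x$ itself, and is a common stopping criterion in nonnegative matrix factorization [2].

Block coordinate descent is attractive because its steps are governed by the block Lipschitz constant $L$, which can be $s$ times smaller than the global constant $\ell$ [3]. Patrascu and Necoara [4, Theorem 2] proved that the randomized rule makes $\|G\|\le\varepsilon$ with $\mathcal O(sL\Delta/\varepsilon^2)$ partial gradients. A Bregman version appears in [5]. For $\|\nabla^Pf\|\le\varepsilon$, the full projected gradient method uses $\mathcal O(s\ell\Delta/\varepsilon^2)$ partial gradients, and the cyclic bounds of Cai et al. [6] also depend on the coupling between blocks.

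Gao, Lu, Liu and Chu [1, Theorems 2 and 3] stated that their block-wise two-reference (B2B) method makes $\|\nabla^Pf\|\le\varepsilon$ in $\mathcal O(sL\Delta/\varepsilon^2)$ block updates, under the greedy or the randomized rule. This would mean that the two measures cost the same. It is known that a single greedy step can make little progress near a bound [7, Appendix H.3]. For convex problems with scalar blocks, however, such steps can be amortized [8]. We know of no earlier oracle lower bound that separates the two measures for (1).

We show that they have different complexities, and we determine the complexity of the projected gradient. The lower bounds below require $L\le\ell\le sL$ and $\varepsilon^2\le cL\Delta$, where $c$ is an absolute constant. The contributions are these.

**Lower bound for all feasible algorithms:** in polynomially large dimension, every randomized algorithm that queries feasible points needs $\Omega(s\sqrt{L\ell}\,\Delta/\varepsilon^2)$ partial gradients, even if each query also returns the exact function value. For $\ell=sL$, this exceeds the bound stated in [1] by a factor of order $\sqrt s$.

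**Matching algorithm:** if the full gradient is $\sqrt{L\ell}$-Lipschitz in each block, one random rounding after randomized block descent attains the lower bound. This saves a factor $\sqrt{\ell/L}$ over the best bound we know for that class. If the block Lipschitz condition and the gap bound hold on $\mathbb R^n$, the same algorithm attains $s^{3/2}L\Delta/\varepsilon^2$ up to a logarithm with no further assumption.

**Lower bound for downhill methods:** if coordinates move only against their partial derivatives, then $\Omega(s\ell\Delta/\varepsilon^2)$ block updates can be necessary, whatever the selection rule and stepsizes. This covers B2B with the Euclidean reference function, so the two rates in [1] are false as stated.

Gated chains and bounded reparametrizations for non-convex lower bounds are due to Carmon et al. [9]. Hiding a chain in random directions follows [9], [10]. A random rotation would destroy the orthant, so we use a different way of hiding the chain. Unbiased rounding is classical [11], and ours has the keep-and-rescale form used in gradient sparsification [12]. Rounding to a grid was recently used to find stationary points in fixed dimension [13].

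## II. Preliminaries

### A. Notation

The subscripts $b,b'$ denote blocks, and $i$ denotes a scalar coordinate. The norm is Euclidean, and $[\cdot]_+$ is the componentwise positive part. For $x\ge0$, define

$$(P_xg)_i=\begin{cases}g_i,&x_i>0,\\ \min\{0,g_i\},&x_i=0.\end{cases}$$

The map $g\mapsto P_xg$ is 1-Lipschitz. The two measures are

$$\nabla^Pf(x)=P_x\nabla f(x),\qquad G(x)=L\big(x-[x-\nabla f(x)/L]_+\big).$$

### B. Problem Classes

Throughout, $f$ is continuously differentiable and $x^0\ge0$ is the initial point.

**Assumption 1.**

- (i) $f(x^0)-\inf_{x\ge0}f(x)\le\Delta$.
- (ii) $\|\nabla_bf(x)-\nabla_bf(y)\|\le L\|x-y\|$ whenever $x,y\ge0$ differ only in block $b$.

For the upper bounds we add either one of the next two assumptions. The examples in the lower bounds satisfy both.

**Assumption 2.** For some $\ell\ge L$ and all $x,y\ge0$:

- (i) $\|\nabla f(x)-\nabla f(y)\|\le\ell\|x-y\|$.
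- (ii) $\|\nabla f(x)-\nabla f(y)\|\le\sqrt{L\ell}\,\|x-y\|$ if $x,y$ differ in only one block.

**Assumption 3.** Assumption 1 holds with $\mathbb R^n$ in place of the orthant.

**Remark 1.**

- (i) Assumption 2(ii) bounds the restricted Lipschitz constant of [14]. It holds for $f(x)=\Psi(\sum_bA_bx_b)$ with $\nabla\Psi$ 1-Lipschitz, $L=\max_b\|A_b\|^2$ and $\ell=\|[A_1\cdots A_s]\|^2$. With $\ell=sL$, Assumption 2 holds whenever every block of the Hessian has norm at most $L$.
- (ii) Assumption 3 gives the two-sided relative smoothness of [1] with reference functions $h_b=\frac12\|\cdot\|^2$. Our lower bounds therefore apply within the setting of [1]. Our upper bounds do not cover its non-Lipschitz cases.

### C. Oracle Model

**Definition 1.** A *query* is a pair $(x,b)$ with $x\ge0$, and its answer is $(f(x),\nabla_bf(x))$. A *feasible algorithm* chooses each query, and finally a nonnegative output, as a measurable function of a random seed and the earlier answers. It knows $x^0$ and all the constants.

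Answers are exact real numbers. Consecutive query points may differ in every block.

## III. Randomized Block Descent with Rounding

A small positive coordinate with a large positive partial derivative contributes little to $G$ and much to $\nabla^Pf$. Setting all such coordinates to zero removes their contribution, but may change the gradient by $\ell$ times the displacement. We instead set most of them to zero and move the rest uphill, so that the mean displacement vanishes.

> **Algorithm 1.** Given $x^0$, an integer $k\ge1$ and $\lambda\ge L$:
>
> 1. Draw $R$ uniformly from $\{0,\dots,k-1\}$.
> 2. For $j=0,\dots,R-1$, draw $b$ uniformly, set $x_b^{j+1}=[x_b^j-\nabla_bf(x^j)/L]_+$, and keep the other blocks.
> 3. Put $x=x^R$ and compute $g=\nabla f(x)$.
> 4. If $g_i\le\lambda x_i$, put $X_i=x_i$. For every other $i$, independently, put $X_i=g_i/\lambda$ with probability $\lambda x_i/g_i$, and $X_i=0$ otherwise. Return $X$.

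This is a feasible algorithm with fewer than $k+s$ queries. Its analysis uses the quantity

$$\omega_\lambda(x)=\sum_i g_i\min\{g_i/\lambda,\;x_i\},\qquad g=\nabla f(x).$$

Each term is nonnegative and nonincreasing in $\lambda$. The first lemma is the usual descent estimate (compare [4]). The second shows that $\omega_\lambda$ controls both the size of the rounding and the residual it leaves.

**Lemma 1.** Under Assumption 1, $f(x^R)\le f(x^0)$ and $\mathbb E\,\omega_\lambda(x^R)\le2s\Delta/k$.

**Lemma 2.** Conditionally on $x$, Step 4 satisfies

$$\mathbb EX=x,\qquad \mathbb E\|X-x\|^2\le\omega_\lambda(x)/\lambda,\qquad \mathbb E\|P_Xg\|^2\le\lambda\,\omega_\lambda(x).$$

It remains to bound the change in the gradient. Under Assumption 3, the coupling between blocks is controlled by the classical doubling argument for second differences [16].

**Lemma 3.** Let Assumption 3 hold, and put $D(x)=\sqrt{2L(f(x)-\inf_{\mathbb R^n}f)}$. For every $d$ supported on one block, every block $b$ and every integer $J\ge1$,

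$$\|\nabla_bf(x+d)-\nabla_bf(x)\|\le(2J+1)L\|d\|+2^{1-J}D(x).$$

The next proposition is the source of the geometric mean $\sqrt{L\ell}$.

**Proposition 1.** Let $X\ge0$ take finitely many values and have independent blocks. Put $x=\mathbb EX$ and $V=\mathbb E\|X-x\|^2$.

- (i) Under Assumptions 1 and 2, $\mathbb E\|\nabla f(X)-\nabla f(x)\|^2\le5L\ell V$.
- (ii) Under Assumption 3, if $f(x)\le f(x^0)$ and the integers $J,k\ge1$ satisfy $4^J\ge sk$, then

$$\mathbb E\|\nabla f(X)-\nabla f(x)\|^2\le30J^2sL^2V+16sL\Delta/k.$$

**Theorem 1 (Upper bounds).** Let $X$ be the output of Algorithm 1.

- (i) Under Assumptions 1 and 2, with $\lambda=\sqrt{L\ell}$,

$$\mathbb E\|\nabla^Pf(X)\|^2\le\frac{21\,s\sqrt{L\ell}\,\Delta}{k}.$$

- (ii) Under Assumption 3, with $J=\lceil\log_4(2sk)\rceil$ and $\lambda=J\sqrt s\,L$,

$$\mathbb E\|\nabla^Pf(X)\|^2\le\frac{156\,J\,s^{3/2}L\Delta}{k}.$$

## IV. A Lower Bound for Feasible Algorithms

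The hard function is a chain of $K$ links, each shared by all blocks. A block can advance a link by setting a hidden subset of its coordinates to zero. Nonnegativity limits how far one block can advance it, so every link costs many queries.

### A. A chain with two triggers

Let $\sigma(\tau)=6\tau^5-15\tau^4+10\tau^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $\sigma\in C^2$, $0\le\sigma'\le2$ and $|\sigma''|\le6$. Put $H(\tau)=\int_{-\infty}^\tau\sigma$ and $\Gamma(\tau)=4\sigma(\tau-1)$. For $z,y\in\mathbb R^K$, define

$$\Phi(z,y)=\sum_{t=1}^K\big[H(\gamma_{t-1}-z_t-1)-\gamma_{t-1}\big],\qquad \gamma_0=4,\quad\gamma_t=\Gamma(z_t)+\Gamma(y_t).$$

Link $t+1$ is switched on by either $z_t$ or $y_t$. Near the initial point, $z_t$ will be linear in $x$, so unbiased rounding can leave it almost unchanged. The variable $y_t$ will count hidden coordinates that are close to zero, and so it detects rounding.

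**Lemma 4.** Put $\theta_t=-\partial\Phi/\partial z_t$ and $\rho_t=-\partial\Phi/\partial y_t$.

- (i) $\Phi(0,0)\le0$, $\Phi\ge-8K$, $\theta_t\in[0,9]$ and $\rho_t\in[0,8]$. Also $\|\nabla^2\Phi\|\le C_0$ for an absolute constant $C_0$.
- (ii) If $t\ge2$ and $z_{t-1},y_{t-1},|z_t|,y_t\le1$, then $\theta_t=\rho_t=0$.
- (iii) If $z_K,y_K<2$, then some $t$ satisfies $z_t,y_t<2$ and $\theta_t\ge1$.

### B. Cells with a hidden support

Fix $p\in(0,1/256]$ and an integer $N$. Let $e=N^{-1/2}\mathbf 1\in\mathbb R^N$. For $x\in\mathbb R^N$, put

$$\psi(x)=\sigma(2-2\|x-e\|^2)\,(x-e),\qquad \phi(x)_i=N^{-1/2}\sigma(1-\sqrt N\,x_i).$$

Both maps take values in the unit ball and vanish at $e$. For $a\in\mathbb R^N$, put

$$u(x)=-\frac{\langle a,\psi(x)\rangle}{\sqrt{pN}},\qquad v(x)=\frac{\langle a,\phi(x)\rangle}{\sqrt N}.$$

**Definition 2.** The vector $a$ is *regular* if $a=\mathbf 1_S+r$, where $\frac78pN\le|S|\le\frac98pN$ and $\|r\|_\infty\le2p$.

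**Lemma 5.** Let $a$ be regular.

- (i) The gradients and Hessians of $u$ and $v$ have norm at most an absolute constant $C_1$ on $\mathbb R^N$.
- (ii) If $x\ge0$, then $u(x)\le4\sqrt p$ and $-2p\le v(x)\le4p$.
- (iii) Let $B=16(137C_1+1)$, and suppose that $B\sqrt p\le1/4$. For $x\ge0$, $\theta\in[1,9]$ and $\rho\in[0,8]$, put $g=B(x-e)-\theta\nabla u(x)-16\rho\nabla v(x)$. If $\|P_xg\|\le1/8$, then $v(x)\ge p/2$.

### C. The hard function

Let $\kappa=\ell/L\in[1,s]$ and $p=p_0/\kappa$, where $p_0=(4B)^{-2}\le1/256$. Block $b$ consists of $K$ *cells* $x_{b,1},\dots,x_{b,K}\in\mathbb R^N$. Each cell has its own vector $a^{b,t}$, with associated functions $u_{b,t}$ and $v_{b,t}$. Let $\hat x^0$ have every cell equal to $e$. Define

$$z_t=\frac1{sp}\sum_bu_{b,t}(x_{b,t}),\qquad y_t=\frac{16}{sp}\sum_bv_{b,t}(x_{b,t}),$$

$$\hat f(x)=sp\,\Phi(z,y)+\frac B2\|x-\hat x^0\|^2.$$

The gradient in cell $(b,t)$ is

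$$\nabla_{b,t}\hat f(x)=B(x_{b,t}-e)-\theta_t\nabla u_{b,t}(x_{b,t})-16\rho_t\nabla v_{b,t}(x_{b,t}). \tag{2}$$

**Proposition 2.** Suppose that every $a^{b,t}$ is regular.

- (i) For an absolute constant $C_2$, the function $\hat f$ with initial point $\hat x^0$ satisfies Assumptions 1–3 with $(2C_2,\,2C_2\kappa,\,8Ksp)$ in place of $(L,\ell,\Delta)$.
- (ii) If $x\ge0$ and $z_K,y_K<2$, then $\|\nabla^P\hat f(x)\|^2>s/512$.

### D. Exact answers and the main theorem

An answer for one block depends on the other blocks through the real numbers $z_t$ and $y_t$. A single exact real number could encode all the hidden supports. A tiny Gaussian perturbation prevents this.

**Lemma 6.** Let $a=\xi-p\mathbf 1+w$. Here $\xi$ has independent Bernoulli$(p)$ entries, $w\sim\mathcal N(0,\nu^2I)$ is independent of $\xi$, and $\nu=p^2/N$. Let $M\le N$. Let $q_1,\dots,q_M$ lie in the unit ball, each $q_j$ being a measurable function of $\langle a,q_1\rangle,\dots,\langle a,q_{j-1}\rangle$. Then, except with probability at most

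$$\pi=\frac{65}{pN}+2M\big(1+N^{3/2}/p^2\big)^M\exp(-2p^4N),$$

the vector $a$ is regular and $|\langle a,q_j\rangle|\le2p^2\sqrt N$ for all $j$.

**Theorem 2 (Lower bound).** There is an absolute constant $c\in(0,1/2]$ with the following property. Let $s\ge1$, $L\le\ell\le sL$ and $0<\varepsilon^2\le cL\Delta$. There are a block dimension, polynomial in $s$ and $L\Delta/\varepsilon^2$, and an initial point $x^0$ such that, for every feasible algorithm making at most

$$c\,s\sqrt{L\ell}\,\Delta/\varepsilon^2$$

queries, there is a $C^2$ function $f$ satisfying Assumptions 1–3 on which the output $X$ has $\|\nabla^Pf(X)\|>\varepsilon$ with probability at least $3/4$.

Markov's inequality converts Theorem 1 into query bounds. Combining them with Theorem 2, with $\ell=sL$ in the second case, gives the following.

**Corollary 1.** Let $T=L\Delta/\varepsilon^2\ge1/c$. Consider the number of queries that the best feasible algorithm needs to reach $\|\nabla^Pf\|\le\varepsilon$ with probability $1/2$, in the worst case over dimensions, initial points and functions.

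- (i) Under Assumptions 1 and 2 with $L\le\ell\le sL$, it is $\Theta(s\sqrt{L\ell}\,\Delta/\varepsilon^2)$.
- (ii) Under Assumption 3, it is $\Omega(s^{3/2}T)$ and $\mathcal O(s^{3/2}T\log(sT))$.

## V. Application to the B2B Method

We now show that block descent cannot reach this complexity by downhill moves alone.

**Definition 3.** A point $x'\ge0$ is a *downhill move* from $x$ if $(x_i'-x_i)\nabla_if(x)<0$ whenever $x_i'\ne x_i$. In particular, $x'=x$ is allowed. In a *downhill block sequence*, every $x^{j+1}$ is a downhill move from $x^j$ that changes at most one block.

The blocks and stepsizes may be chosen with complete knowledge of $f$.

**Theorem 3 (Downhill methods).** There is an absolute constant $c>0$ with the following property. Let $L\le\ell\le sL$ and $0<\varepsilon^2\le cL\Delta$. There are $x^0$ and a $C^2$ function $f$ satisfying Assumptions 1–3 for which every downhill block sequence from $x^0$ is bounded, and

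$$\|\nabla^Pf(x')\|>\varepsilon$$

for every $j\le c\,s\ell\Delta/\varepsilon^2$ and every downhill move $x'$ from $x^j$.

With $h_b=\frac12\|\cdot\|^2$ and the admissible stepsize $1/L$, B2B performs the update in Step 2 of Algorithm 1 on its selected block. It therefore generates a downhill block sequence. For these parameters, Theorems 2(ii) and 3(ii) of [1] state that

$$\min_{j\le k}\mathbb E\|\nabla^Pf(x^j)\|^2\le\frac{2sL\Delta}{k+1}$$

under the greedy and randomized rules. Theorem 3 with $\ell=sL$ contradicts this once $s>2/c$, for arbitrarily small $\varepsilon$. The worst-case rate of either rule is no better than order $s/\sqrt k$.

The faulty step is in the proof of [1, Lemma 3]. It treats the projected step as linear in the stepsize, which is valid only until a positive coordinate reaches zero.

## VI. Concluding Remarks

Under Assumptions 1 and 2 with $\ell=sL$, three different powers of $s$ appear in front of $1/\sqrt k$. The generalized gradient can be reduced at rate $s^{1/2}/\sqrt k$. The optimal dimension-free rate of feasible algorithms for the projected gradient is $s^{3/4}/\sqrt k$. Downhill block methods cannot do better than $s/\sqrt k$.

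Theorem 2 uses large blocks and feasible queries, and we do not settle the complexity for scalar blocks or for infeasible queries. Under Assumption 1 alone the lower bounds remain valid, but we have no matching upper bound. The examples are worst-case constructions and say nothing about the matrix factorization experiments in [1].

## VII. Appendix

### A. Proof of Lemma 1

Consider a step from $x$ on block $b$, with $g=\nabla f(x)$. Each coordinate of the block moves by $d_i=-\min\{g_i/L,x_i\}$, and $Ld_i^2\le-g_id_i$. Assumption 1(ii) gives

$$f(x+d)-f(x)\le\langle g,d\rangle+\tfrac L2\|d\|^2\le\tfrac12\langle g,d\rangle\le0.$$

Averaging over $b$, the expected decrease is at least $\omega_L(x)/(2s)\ge\omega_\lambda(x)/(2s)$. Summing over $k$ steps and dividing by $k$ proves the claim. ∎

### B. Proof of Lemma 2

Unbiasedness is immediate. If $g_i\le\lambda x_i$, the $i$-th term of $\omega_\lambda$ is $g_i^2/\lambda$. In this case $X_i=x_i$ and $(P_Xg)_i^2\le g_i^2$.

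Otherwise $g_i>0$ and the term is $g_ix_i$. Then $\mathbb E(X_i-x_i)^2\le\mathbb EX_i^2=g_ix_i/\lambda$. Since $(P_Xg)_i=0$ when $X_i=0$, we also have $\mathbb E(P_Xg)_i^2=\lambda g_ix_i$. Summing over $i$ finishes the proof. ∎

### C. Proof of Lemma 3

We use the standard inequality $\|\nabla F\|^2\le2\Lambda(F-\inf F)$ for a function $F$ on a Euclidean space with $\Lambda$-Lipschitz gradient.

If $d$ is supported on block $b$, the claim follows from Assumption 3. Otherwise, put $\delta(d)=\nabla_bf(x+d)-\nabla_bf(x)$. For $h$ supported on block $b$, let

$$F(h)=f(x+h+2d)-2f(x+h+d)+f(x+h).$$

Smoothness in the block of $d$ gives $|F|\le L\|d\|^2$. Smoothness in block $b$ shows that $\nabla F$ is $4L$-Lipschitz. Hence

$$\|\delta(2d)-2\delta(d)\|=\|\nabla F(0)\|\le4L\|d\|.$$

Apply this to $2^jd$, divide by $2^{j+1}$, and sum over $0\le j<J$. This yields

$$\|\delta(d)\|\le2JL\|d\|+2^{-J}\|\delta(2^Jd)\|.$$

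Every partial gradient has norm at most $D$ at the same point. For $d'$ supported on one block, the descent inequality therefore gives

$$D(x+d')^2\le D(x)^2+2LD(x)\|d'\|+L^2\|d'\|^2=(D(x)+L\|d'\|)^2.$$

Thus $\|\delta(2^Jd)\|\le2D(x)+2^JL\|d\|$, and the claim follows. ∎

### D. Proof of Proposition 1

The mean square is the sum of a squared bias and a variance.

*Bias.* For $d\ge0$, let $F(d)=\mathbb Ef(X+d)-f(x+d)$. Replace $X_b$ by $x_b$ one block at a time. All intermediate points are nonnegative. In each replacement, the first-order term has mean zero by independence, and the remainder is at most $\frac L2\|X_b-x_b\|^2$ in absolute value. Therefore

$$|F(d)|\le LV/2\qquad(d\ge0). \tag{3}$$

The bias is $\beta=\nabla F(0)=\mathbb E\nabla f(X)-\nabla f(x)$. Under Assumption 2, $\nabla F$ is $2\ell$-Lipschitz on the orthant, so

$$F\Big(\frac{[\beta]_+}{2\ell}\Big)\ge F(0)+\frac{\|[\beta]_+\|^2}{4\ell},\qquad F\Big(\frac{[-\beta]_+}{2\ell}\Big)\le F(0)-\frac{\|[-\beta]_+\|^2}{4\ell}.$$

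Subtracting and using (3) gives $\|\beta\|^2\le4L\ell V$.

Without Assumption 2, the same argument applies within each block, with $L$ in place of $\ell$. It gives $\|\beta_b\|^2\le4L^2V$, and hence $\|\beta\|^2\le4sL^2V$.

*Variance.* The Efron–Stein inequality [15, Theorem 3.1] states that a square-integrable function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\sum_{b'}\mathbb E(Z-Z_{b'})^2$. Here $Z_{b'}$ is any square-integrable function of all the variables except the $b'$-th. Let $X^{(b')}$ be $X$ with block $b'$ replaced by $x_{b'}$. Applying the inequality to each coordinate of the gradient gives

$$W:=\mathbb E\|\nabla f(X)-\mathbb E\nabla f(X)\|^2\le\sum_{b'}\mathbb E\|\nabla f(X)-\nabla f(X^{(b')})\|^2.$$

(i) Assumption 2(ii) gives $W\le L\ell V$. Adding the squared bias gives $5L\ell V$.

(ii) Inequality (3), applied to $X^{(b')}$, gives $\mathbb ED(X^{(b')})^2\le2L\Delta+L^2V$. Apply Lemma 3 at $X^{(b')}$, square, and sum over $b$ and $b'$:

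$$W\le2(2J+1)^2sL^2V+8\cdot4^{-J}s^2(2L\Delta+L^2V).$$

Since $4^J\ge sk$,

$$W+\|\beta\|^2\le\big(2(2J+1)^2+12\big)sL^2V+16sL\Delta/k.$$

The coefficient in parentheses is at most $30J^2$. ∎

### E. Proof of Theorem 1

Condition on $x=x^R$ and write $\omega=\omega_\lambda(x)$. Since $P_X$ is 1-Lipschitz,

$$\|\nabla^Pf(X)\|\le\|P_Xg\|+\|\nabla f(X)-\nabla f(x)\|.$$

(i) By Lemma 2 and Proposition 1(i), the two terms have second moments at most $\lambda\omega$ and $5L\ell\omega/\lambda=5\lambda\omega$. Minkowski's inequality bounds the second moment of their sum by $(1+\sqrt5)^2\lambda\omega\le10.5\,\lambda\omega$. Now apply Lemma 1.

(ii) The second moments are at most $\lambda\omega$ and $30\lambda\omega+16sL\Delta/k$. The second moment of the sum is therefore at most $62\lambda\omega+32sL\Delta/k$. By Lemma 1, its expectation is at most $(124Js^{3/2}+32s)L\Delta/k$. ∎

### F. Proof of Lemma 4

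Put $\sigma_t=\sigma(\gamma_{t-1}-z_t-1)$ for $t\le K$, and $\sigma_{K+1}=1$. Differentiation gives

$$\theta_t=\sigma_t+(1-\sigma_{t+1})\Gamma'(z_t),\qquad\rho_t=(1-\sigma_{t+1})\Gamma'(y_t).$$

(i) The ranges of $\theta_t$ and $\rho_t$ follow from $0\le\Gamma'\le8$. We have $\Phi(0,0)=H(3)-4\le0$, and $\Phi\ge-8K$ because $H\ge0$ and $\gamma_t\le8$.

Each summand of $\Phi$ involves at most three variables. Its Hessian is bounded by an absolute constant, since $H',H'',\Gamma',\Gamma''$ are bounded. Each variable occurs in at most two summands, so $\|\nabla^2\Phi\|$ is bounded independently of $K$.

(ii) Here $\gamma_{t-1}=0$ and $-z_t-1\le0$, so $\sigma_t=0$. Also $\Gamma'(z_t)=\Gamma'(y_t)=0$.

(iii) Take the least $t$ with $z_t,y_t<2$. Then $\gamma_{t-1}\ge4$, so $\gamma_{t-1}-z_t-1>1$ and $\theta_t\ge\sigma_t=1$. ∎

### G. Proof of Lemma 5

(i) Regularity gives $\|a\|\le\sqrt{9pN/8}+2p\sqrt N\le2\sqrt{pN}$ and $\|a\|_\infty\le2$.

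The map $\psi$ is $x-e$ times a fixed $C^2$ function of $\|x-e\|^2$, and it vanishes for $\|x-e\|\ge1$. Its first two derivatives are therefore bounded independently of $N$. This proves the claim for $u$.

For $v$, we have $\nabla_iv=-a_i\sigma'(1-\sqrt Nx_i)/\sqrt N$, so $\|\nabla v\|\le4\sqrt p$. The Hessian of $v$ is diagonal, with entries at most $12$ in absolute value.

(ii) If $\|x-e\|\ge1$, then $u(x)=0$. Otherwise, $x\ge0$ gives

$$\langle a,e-x\rangle\le\frac{|S|}{\sqrt N}+\|r\|\le4p\sqrt N.$$

The cutoff factor in $\psi$ lies in $[0,1]$, so $u(x)\le4\sqrt p$. Next,

$$v(x)=\frac1N\sum_{i\in S}\sigma(1-\sqrt Nx_i)+\frac1N\sum_ir_i\,\sigma(1-\sqrt Nx_i). \tag{4}$$

The first term lies in $[0,9p/8]$ and the second in $[-2p,2p]$.

(iii) The vectors $g$ and $P_xg$ differ only where $x_i=0$ and $g_i>0$. At these coordinates $g_i(x_i-e_i)<0$. Consequently,

$$B\|x-e\|^2-137C_1\|x-e\|\le\langle g,x-e\rangle\le\langle P_xg,x-e\rangle\le\tfrac18\|x-e\|.$$

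Thus $\|x-e\|\le1/16$. The cutoff equals one near such a point, so $\nabla u(x)=-a/\sqrt{pN}$.

For $i\in S$, we have $a_i\ge3/4$ and $\nabla_iv(x)\le0$. Hence

$$g_i\ge-\frac B{\sqrt N}+\frac3{4\sqrt{pN}}\ge\frac1{2\sqrt{pN}}.$$

Since $\|P_xg\|^2\le1/64$, at most $pN/16$ indices in $S$ have $x_i>0$. At least $13pN/16$ of them have $x_i=0$, so the first term of (4) is at least $13p/16$.

Finally, $\sigma(\tau)\le2|\tau|$ gives

$$\sum_i\sigma(1-\sqrt Nx_i)\le2\sqrt N\sum_i|e_i-x_i|\le2N\|x-e\|\le N/8.$$

The second term of (4) is therefore at least $-p/4$, and $v(x)\ge9p/16$. ∎

### H. Proof of Proposition 2

(i) We have $\hat f(\hat x^0)=sp\,\Phi(0,0)\le0$ and $\hat f\ge-8Ksp$ on $\mathbb R^n$.

For a direction $d$, write $|d|_1=\sum_b\|d_b\|$. The derivative of $z_t$ along $d$ is at most $\frac{C_1}{sp}\sum_b\|d_{b,t}\|$ in absolute value, and that of $y_t$ is at most 16 times this bound. By Minkowski's inequality, the derivative of $(z,y)$ along $d$ has norm at most $17C_1|d|_1/(sp)$. The chain rule now gives

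$$\begin{aligned}|d^\top\nabla^2\hat f\,d'|&\le\frac{289C_0C_1^2}{sp}|d|_1|d'|_1+(137C_1+B)\|d\|\|d'\|\\&\le C_2\Big(\frac\kappa s|d|_1|d'|_1+\|d\|\|d'\|\Big),\end{aligned}$$

with $C_2$ absolute, because $p=p_0/\kappa$.

We always have $|d|_1\le\sqrt s\|d\|$, and $|d|_1=\|d\|$ when $d$ is supported on one block. Since $1\le\kappa\le s$, the constants in Assumptions 1(ii), 2(ii) and 2(i) are at most, respectively,

$$C_2\Big(\frac\kappa s+1\Big)\le2C_2,\qquad C_2\Big(\frac\kappa{\sqrt s}+1\Big)\le2C_2\sqrt\kappa,\qquad C_2(\kappa+1)\le2C_2\kappa.$$

These bounds hold on all of $\mathbb R^n$.

(ii) Lemma 4(iii) provides $t$ with $y_t<2$ and $\theta_t\ge1$. Suppose that at least $7s/8$ of the cells $(b,t)$ had projected gradient of norm at most $1/8$. By (2) and Lemma 5(ii)–(iii),

$$y_t\ge\frac{16}p\Big(\frac78\cdot\frac p2-\frac18\cdot2p\Big)=3,$$

a contradiction. So more than $s/8$ cells each contribute more than $1/64$ to $\|\nabla^P\hat f(x)\|^2$. ∎

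### I. Proof of Lemma 6

Let $S$ be the support of $\xi$. By Chebyshev's inequality, $\big||S|-pN\big|>pN/8$ has probability at most $64/(pN)$, and $\|w\|_\infty>p^2$ has probability at most $1/N$. Outside these events, $a$ is regular and $|\langle w,q_j\rangle|\le p^2\sqrt N$ for all $j$.

Put $\bar\xi=\xi-p\mathbf 1$. It remains to bound the probability of the event $\mathcal E$ that $|\langle\bar\xi,q_j\rangle|>p^2\sqrt N$ for some $j$.

Apply Gram–Schmidt to obtain orthonormal vectors $o_1,\dots,o_M$ with $q_j\in\operatorname{span}(o_1,\dots,o_j)$. If $q_j$ already lies in the preceding span, choose $o_j$ by a fixed measurable rule. Put $m_j=\langle a,o_j\rangle$. By induction, $q_j$ and $o_j$ are functions of $m_1,\dots,m_{j-1}$ alone.

Given $\xi$ and $m_1,\dots,m_{j-1}$, the variable $\langle w,o_j\rangle$ has law $\mathcal N(0,\nu^2)$, since $o_j$ is orthogonal to all directions measured earlier. Write $\varphi_\nu$ for this Gaussian density. The conditional density of $m=(m_1,\dots,m_M)$ given $\xi$ is

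$$\prod_j\varphi_\nu\big(m_j-\langle\bar\xi,o_j\rangle\big)\le\prod_j\bar\varphi(m_j),\qquad\bar\varphi(\tau):=\sup_{|\tau'|\le\sqrt N}\varphi_\nu(\tau-\tau').$$

The envelope $\bar\varphi$ does not depend on $\xi$, and

$$\int\bar\varphi=1+\frac{2\sqrt N}{\nu\sqrt{2\pi}}\le1+\frac{N^{3/2}}{p^2}.$$

For each fixed $m\in\mathbb R^M$, the vectors $q_j(m)$ are deterministic. Hoeffding's inequality [15, Theorem 2.8] gives $\Pr(|\langle\bar\xi,q\rangle|>\tau)\le2\exp(-2\tau^2)$ for any fixed $\|q\|\le1$. By Fubini's theorem,

$$\begin{aligned}\Pr(\mathcal E)&\le\int\Pr_\xi\Big(\max_j|\langle\bar\xi,q_j(m)\rangle|>p^2\sqrt N\Big)\prod_j\bar\varphi(m_j)\,dm\\&\le2M\exp(-2p^4N)\big(1+N^{3/2}/p^2\big)^M.\end{aligned}$$

Adding the three failure probabilities proves the lemma. ∎

### J. Proof of Theorem 2

*Parameters.* Put

$$\mu=\frac L{2C_2},\qquad\eta=\frac\varepsilon\mu\sqrt{\frac{512}s},\qquad K=\Big\lfloor\frac{\mu\Delta}{4096\,p\,\varepsilon^2}\Big\rfloor,\qquad k_0=\Big\lceil\frac{s\sqrt p}8\Big\rceil.$$

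For small enough $c$, we have $K\ge2$. Let $f(x)=\mu\eta^2\hat f(x/\eta)$ and $x^0=\eta\hat x^0$.

If all the $a^{b,t}$ are regular, Proposition 2(i) shows that $f$ satisfies Assumptions 1–3 with constants $L,\ell,\Delta$. Indeed, its gap is at most $8Ksp\mu\eta^2=4096Kp\varepsilon^2/\mu\le\Delta$. Moreover, $\|\nabla^Pf(x)\|>\varepsilon$ is equivalent to $\|\nabla^P\hat f(x/\eta)\|^2>s/512$. We may therefore work with $\hat f$.

Since $p\le1/\kappa$, for small enough $c$ we have

$$Kk_0-1\ge\frac{Kk_0}2\ge\frac{\mu s\Delta}{2^{17}\sqrt p\,\varepsilon^2}\ge\frac{c\,s\sqrt{L\ell}\,\Delta}{\varepsilon^2}.$$

Pad the algorithm so that it makes exactly $Kk_0-1$ queries $(x^j,b_j)$. Treat its output as query number $Kk_0$, with an arbitrary block.

Put $M=2Kk_0$, and choose $N\ge M$ so that $sK\pi\le1/4$, with $\pi$ from Lemma 6. An $N$ polynomial in $s$, $K$ and $1/p$ suffices. The block dimension $KN$ is then polynomial in $s$ and $L\Delta/\varepsilon^2$. Draw the vectors $a^{b,t}$ independently as in Lemma 6.

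*A modified oracle.* Let $t(j)=\lceil j/k_0\rceil$. Query $j$ *exposes* the cells $(b_j,t)$ with $t\le t(j)$. A cell is *hidden at query $j$* if none of the queries $1,\dots,j-1$ exposes it.

Run the algorithm with the following oracle. At query $j$, it returns $\hat f(x^j)$, the true gradient (2) on the cells that this query exposes, and $B(x^j_{b_j,t}-e)$ on the remaining cells of block $b_j$.

Fix a cell $(b,t)$. Condition on the seed and on the vectors of all other cells. The answer to a query that does not expose this cell depends on $a^{b,t}$ only through

$$\langle a^{b,t},\psi(x^j_{b,t})\rangle\quad\text{and}\quad\langle a^{b,t},\phi(x^j_{b,t})\rangle.$$

List the vectors $\psi(x^j_{b,t})$ and $\phi(x^j_{b,t})$ for all queries at which the cell is hidden, and pad the list with zeros to length $M$. This list is adaptive in the sense of Lemma 6.

A union bound over the cells gives an event of probability at least $3/4$ on which all the $a^{b,t}$ are regular and, in the modified run,

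$$|u_{b,t}(x^j_{b,t})|\le2p^{3/2},\qquad|v_{b,t}(x^j_{b,t})|\le2p^2 \tag{5}$$

whenever $(b,t)$ is hidden at query $j$.

*The two runs agree.* Work on this event and consider query $j$. All cells with $t>t(j)$ are hidden, so (5) gives

$$|z_t|\le2\sqrt p\le\tfrac18,\qquad|y_t|\le32p\le\tfrac18\qquad(t>t(j)).$$

For $t=t(j)$, at most $k_0-1\le s\sqrt p/8$ cells are not hidden. The query is feasible, so Lemma 5(ii) applies to these cells. Hence

$$z_{t(j)}\le\frac18+\frac{4\sqrt p\,(k_0-1)}{sp}\le\frac58,\qquad y_{t(j)}\le\frac18+\frac{64(k_0-1)}s\le\frac58.$$

By Lemma 4(ii), $\theta_t=\rho_t=0$ for every $t>t(j)$. By (2), the modified answer is the true answer. Induction on $j$ shows that the modified and true runs coincide.

At the output, $t(j)=K$, so $z_K,y_K<2$. Proposition 2(ii) gives $\|\nabla^P\hat f\|^2>s/512$ there. Thus, with probability at least $3/4$ over the vectors and the seed, all vectors are regular and the algorithm fails. By averaging, some fixed regular choice of the vectors makes it fail with probability at least $3/4$. ∎

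### K. Proof of Theorem 3

Put $\mu=\ell/C_0$ and $K=\lfloor\mu\Delta/(16\varepsilon^2)\rfloor$. For small enough $c$, we have $K\ge2$. Let block $b$ have $K$ scalar coordinates $x_{b,t}$, all initially equal to $4$. Define

$$z_t=4-\frac1s\sum_bx_{b,t},\qquad\tilde f(x)=s\,\Phi(z,0).$$

Then $\partial\tilde f/\partial x_{b,t}=\theta_t\ge0$. Downhill moves can only decrease coordinates, so all points stay in $[0,4]^{sK}$. Each $z_t$ is nondecreasing, and it grows by at most $4/s$ per block update.

By Lemma 4(ii), for $t\ge2$ the variable $z_t$ remains zero up to and including the first iterate with $z_{t-1}>1$. After that iterate, more than $s/4$ updates are needed to reach $z_t>1$. Likewise, reaching $z_1>1$ takes more than $s/4$ updates.

Hence, for $j\le(K-1)s/4$, the point $x^j$ has $z_{K-1}\le1$, $z_K=0$ and $\theta_K=0$. Every downhill move $x'$ from $x^j$ therefore has $z_K=0$.

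At $x'$, Lemma 4(iii) provides $t$ with $z_t<2$ and $\theta_t\ge1$. The numbers $x'_{b,t}\in[0,4]$ have mean greater than $2$, so more than half of them are positive. It follows that $\|\nabla^P\tilde f(x')\|^2>s/2$.

Finally, let $\eta=(\varepsilon/\mu)\sqrt{2/s}$, $f(x)=\mu\eta^2\tilde f(x/\eta)$ and $x^0=4\eta\mathbf 1$. This scaling preserves downhill moves and turns the last bound into $\|\nabla^Pf\|>\varepsilon$. The gap over $\mathbb R^n$ is at most $8Ks\mu\eta^2=16K\varepsilon^2/\mu\le\Delta$. As in the proof of Proposition 2,

$$|d^\top\nabla^2f\,d'|\le\frac\ell s|d|_1|d'|_1.$$

The three Lipschitz constants are thus at most $\ell/s\le L$, $\ell/\sqrt s\le\sqrt{L\ell}$ and $\ell$. For small enough $c$, we have $(K-1)s/4\ge c\,s\ell\Delta/\varepsilon^2$, which completes the proof. ∎
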